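\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\triangle$}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{Shortest periods for persistent excitation of analytic systems\\ near an equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
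\maketitle

\begin{abstract}
An adaptive model predictive controller can keep its data informative by tracking a small periodic reference. We ask how short the period of this reference can be. Consider an analytic discrete-time system with $n$ states, $S$ linearly entering parameters and a stabilizable linearization at an equilibrium. We prove that if persistently exciting trajectories exist arbitrarily close to the equilibrium, then so do persistently exciting periodic ones of every period $M\ge S+n$. Up to constant factors, these excite each parameter direction as strongly as any trajectory of the same amplitude can in the long run. For every $n$ and $S$ there is such a system for which all periods below $S+n$ fail. For infinitely differentiable systems no bound exists. If the linearization is controllable and the initial errors are suitably small, we further show that adaptive model predictive control retains this excitation under noise proportional to the reference amplitude, with parameter errors of optimal order.
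\end{abstract}

\section{Introduction}

The subject of this paper is the periodic reference trajectory by which a model predictive control (MPC) reconciles regulation with identification. Regulation calls for a constant state, whereas parameter estimation calls for motion. \citet{BB} settle this conflict offline. They perturb the desired equilibrium into a persistently exciting (PE) periodic trajectory, track it by MPC and estimate the parameters by recursive least squares. Their construction works with the linearized regressor and the output reachability test of \citet{GM}. In their second example this test fails. They nevertheless find a PE reference by numerical optimization, after comparing a few small periods. This suggests a question: \emph{if a system can be excited near its equilibrium at all, how many periods does one have to try, and what is lost by using a short one?}

One line of earlier work certifies excitation for given classes of signals. \citet{PSA} characterize it by a rank condition for sequences generated by autonomous systems. For finite-memory polynomial filters, periodic test signals are constructed by \citet{NV}. \citet{ALM} design exciting inputs for particular classes of nonlinear systems. \citet{DT} show that scaling down an experiment transfers the rank of the state-input data from a controllable linearization to the nonlinear system. For linear systems, universal inputs are characterized by \citet{SWC}, and exact minimum durations of experiments for stabilization are found by \citet{PD}.

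A second line uses analyticity to show that typical experiments are informative. \citet{So02} proves that $2S+1$ generic separate experiments suffice for $S$ parameters. \citet{MGDL} obtain excitation for linearly independent analytic features, using random inputs together with random disturbances in all state directions. \citet{BHOT} prove a zero-one law: within a given input space, either no input identifies the parameters or almost every input does. For the space of period-$M$ inputs, this leaves open which alternative holds. To our knowledge, no bound on $M$ in terms of the dimensions alone is available for general analytic systems.

Here we show that, for analytic systems with a stabilizable linearization, the sharp bound is $S+n$, where $n$ is the state dimension. It does not depend on the degree of the nonlinearities. Moreover, longer periods and aperiodic signals improve the small-amplitude excitation by constant factors at most. The main obstacle is that an informative piece of trajectory cannot in general be closed into a cycle. For instance, $x_{k+1}=x_k/2+u_k^2$ never returns to the origin once it has left. Our argument therefore works with periodic inputs from the outset. As in \citet{BB}, the existence results are local and concern the system at its true parameter. We do not claim that one reference serves all parameter values.

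Several of our tools are classical. We use Volterra expansions of fading-memory systems \citep{BC}, Jacobian rank conditions for finite-dimensional realizations \citep{So79} and time-varying Hankel matrices \citep{DV}. Passing to lowest-order Taylor terms follows \citet{dBR}, and splitting a trajectory into short pieces is familiar from \citet{FT}. The first step of Proposition~\ref{prop:main} is the usual argument for Casorati determinants.

\subsection*{Outline}
Section~3 assigns an order to each parameter direction and reduces the regressor to a polynomial filter. Section~4 studies such filters under periodic inputs.
\begin{enumerate}[4i)]
\item A periodic input perturbation splits into pulses, each of which affects the output, to first order, at only $n+1$ instants per period.
\item Inputs of a single period $M\ge n+1$ detect every nonzero filter.
\item For $M\ge S+n$, no pulse can move the unexcited parameter subspace, which is therefore trivial.
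\end{enumerate}
Section~5 returns to the reference trajectory.
\begin{enumerate}[5i)]
\item Each period $M\ge S+n$ attains the best order of excitation.
\item For a delay line with suitable basis functions, no shorter period is PE.
\end{enumerate}
Section~6 closes the loop for controllable linearizations, with constants independent of the amplitude. The examples in Section~7 revisit the system of \citet{BB} and show that neither standing assumption can be dropped.

\section{Problem formulation}

Write $z=(x,u)\in\R^n\times\R^m$ and consider
\begin{align}\label{eq:sys}
x_{k+1}=f(z_k)+w_k,\qquad f(z)=f_0(z)+\varphi(z)^\top\theta,\qquad
\varphi(z)^\top=\begin{bmatrix}f_1(z)&\dots&f_S(z)\end{bmatrix},
\end{align}
with measured state, true parameter $\theta\in\R^S$ and $|w_k|\le\bar w$. We abbreviate $\varphi_k=\varphi(z_k)\in\R^{S\times n}$. The equilibrium is placed at the origin, so that $f(0)=0$. The Jacobians of $f$ there with respect to $x$ and $u$ are $A$ and $B$.

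\begin{assum}\label{ass:an}
The functions $f_0,\dots,f_S:\R^{n+m}\to\R^n$ are continuous, and real analytic near the origin.\fin
\end{assum}
\begin{assum}\label{ass:stab}
The pair $(A,B)$ is stabilizable.\fin
\end{assum}

Compared with the reference construction in \citet{BB}, we ask for more smoothness. In exchange, we need no controllability, no output reachability and no further condition on the eigenvalues of $A$.

\begin{defn}
A sequence $\{z_k\}$ is \emph{feasible} if it solves \eqref{eq:sys} with $w_k=0$, and \emph{period-$M$} if $z_{k+M}=z_k$ for all $k$. It is \emph{PE} if there are an integer $L$ and $\alpha,\beta>0$ with
$\alpha I\le\sum_{i=k}^{k+L-1}\varphi_i\varphi_i^\top\le\beta I$ for all $k\ge0$.\fin
\end{defn}

\begin{prob}\label{prob}
Suppose that every neighborhood of the origin contains a feasible PE sequence. Find the least bound, in terms of $n$ and $S$, on the period needed for a periodic such sequence. Compare its excitation with the best possible at the same amplitude.\fin
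\end{prob}

\section{Preliminaries}

We first define the exponents that measure how hard each parameter is to excite. We then describe the trajectories near the origin by an input-output map and extract its leading terms. Assumptions~\ref{ass:an} and~\ref{ass:stab} hold throughout this section. The letters $c$ and $C$ denote positive constants which may change between occurrences.

\subsection{Excitation orders}

Along feasible sequences with $x_0=0$, the vector $\varphi_L^\top a$ is analytic in $(u_0,\dots,u_L)$ near zero, for each $a\in\R^S$ and $L\ge0$. Let $\ord(a)$ be the lowest degree of a nonzero Taylor term in any of these functions, or $\infty$ if they all vanish.

The sets $\{a:\ord(a)\ge d\}$, $0\le d\le\infty$, are nested subspaces. Hence there is an orthonormal basis such that each of them is spanned by the basis vectors it contains. After an orthogonal change of parameters, this is the standard basis $e_1,\dots,e_S$, arranged by increasing order.

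\begin{defn}
The \emph{excitation orders} are $d_j=\ord(e_j)$, with $d_1\le\dots\le d_S$. For $0<\eps<1$, let $D_\eps=\diag(\eps^{d_1},\dots,\eps^{d_S})$, where $\eps^\infty=0$.\fin
\end{defn}

Thus $d_S<\infty$ means that the basis functions are linearly independent along small trajectories leaving the equilibrium.

\subsection{The steady-state response}

Fix $K$ with $A+BK$ Schur, substitute $u=Kx+v$, and put $F(x,v)=f(x,Kx+v)$. Let $\I=\ell^\infty(\Z,\R^m)$, with shift $(\sigma v)_k=v_{k+1}$. Let $\I_M\cong\R^{mM}$ be its subspace of period-$M$ sequences.

Choose a norm on $\mathbb C^n$ with $\|A+BK\|<\rho<1$. For small $r>0$ and then small $r'>0$, the holomorphic extension of $F(\cdot,v)$ is a $\rho$-contraction of the ball $\|x\|\le r$ into itself whenever $|v|\le r'$. So each real or complex input sequence with $\|v\|_\infty\le r'$ has exactly one two-sided state sequence in this ball. It has the form $x_k=X(\sigma^kv)$, where $X(v)$ depends only on the $v_j$ with $j<0$, and $\|X(v)\|\le C\|v\|_\infty$. Along it,
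\begin{align*}
\varphi_k^\top=Y(\sigma^kv),\qquad Y(v):=\varphi\big(X(v),KX(v)+v_0\big)^\top.
\end{align*}
Let $Y_L(v)$ be obtained by setting $v_j=0$ for $j<-L$. It is holomorphic in $v_{-L},\dots,v_0$, and $|Y-Y_L|\le C\rho^L$. Denote by $Y^{[d]}(v)$ the coefficient of $t^d$ in $Y(tv)$, and likewise for $Y_L$. Cauchy's estimate gives
\begin{align}\label{eq:cauchy}
|Y^{[d]}(v)|\le C\Big(\frac{\|v\|_\infty}{r'}\Big)^d,\qquad
|Y^{[d]}(v)-Y_L^{[d]}(v)|\le C\rho^L\Big(\frac{\|v\|_\infty}{r'}\Big)^d.
\end{align}
On finite trajectories starting at zero, the passage from $u$ to $v$ is a local analytic change of variables. Hence $\ord(a)$ is the least $d$ with $Y^{[d]}a\not\equiv0$. In particular, $Ye_j\equiv0$ if $d_j=\infty$. Otherwise,
\begin{align}\label{eq:colbound}
|Y(v)e_j|\le C\|v\|_\infty^{d_j}\qquad\text{for }\|v\|_\infty\le r'/2.
\end{align}

\subsection{Polynomial filters}

An \emph{impulse response} is an array $H=(H_{i,j})_{i,j\in\Z}$ of equally sized matrices with $m$ columns, such that $H_{i,j}=0$ for $j>i$ and $\sum_j|H_{i,j}|<\infty$ for each $i$. It acts on $s\in\I$ by $(Hs)_i=\sum_jH_{i,j}s_j$. It has \emph{Hankel rank at most $n$} if every matrix $\Hk_k=(H_{i,j})_{i\ge k>j}$ has rank at most $n$. This is a condition on minors, so it is preserved by entrywise limits.

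A \emph{polynomial filter} is a matrix-valued map $G$ on $\I$ which is the limit, uniformly on bounded sets, of polynomials of bounded degree in finitely many of $v_0,v_{-1},\dots$. We write
\begin{align*}
G_i(v)=G(\sigma^iv),\qquad H_{i,j}(v)=\frac{\partial\vect G_i(v)}{\partial v_j}.
\end{align*}
The coefficients of $t\mapsto G(v+ts)$ are obtained by interpolation at fixed nodes. Therefore $G$ is a continuous polynomial map, and the gradients of the approximating polynomials converge in $\ell^1$. It follows that $H(v)$ is an impulse response and that $(H(v)s)_i$ is the derivative of $\vect G_i$ in the direction $s\in\I$. We say that $G$ has Hankel rank at most $n$ if every $H(v)$ does. We say that $G$ has \emph{independent columns} if $Ga\equiv0$, for a constant vector $a$, implies $a=0$.

\begin{lem}\label{lem:lead}
Let $d_S<\infty$. Then $G=\begin{bmatrix}Y^{[d_1]}e_1&\dots&Y^{[d_S]}e_S\end{bmatrix}$ is a polynomial filter with independent columns and Hankel rank at most $n$. Uniformly on bounded sets,
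\begin{align}\label{eq:limit}
Y(\eps v)D_\eps^{-1}\to G(v)\qquad\text{as }\eps\to0.
\end{align}\fin
\end{lem}
\begin{proof}
By \eqref{eq:cauchy}, $G$ is a polynomial filter and \eqref{eq:limit} holds, also for complex $v$. Hence the partial derivatives converge as well.

Suppose that $Ga\equiv0$. Separating homogeneous degrees shows that, for each $d$, the vector $\sum_{d_j=d}a_je_j$ has order greater than $d$. By the choice of basis it is zero. So $a=0$.

For $i\ge0$, the matrix $Y(\eps\sigma^iv)D_\eps^{-1}$ depends on $(v_j)_{j<0}$ only through $X(\eps v)\in\R^n$. By the chain rule, the array of its derivatives over $i\ge0>j$ has rank at most $n$. Letting $\eps\to0$ gives the bound for $\Hk_0$, and shifting $v$ gives it for $\Hk_k$.
\end{proof}

The Hankel rank is all that we retain of the state space. We do not need a realization of $G$ with $n$ states.

\section{Polynomial filters under periodic inputs}

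This section proves the excitation property for the filter $G$. We begin with two facts about linear time-varying systems and then apply them to derivatives of $G$.

\subsection{Regular impulse responses}

Call $H$ \emph{regular} if, for every $L\ge0$, the following two numbers do not depend on $k$: the rank of the block columns $k-L,\dots,k-1$ of $\Hk_k$, and the rank of its block rows $k,\dots,k+L-1$.

\begin{lem}\label{lem:generic}
Let $E$ be $\I_M$ or $\I_M\times\I$. Let $H(e)$, $e\in E$, be impulse responses whose entries are continuous polynomials in $e$, with $H_{i+1,j+1}(e)=H_{i,j}(\sigma e)$. Then $H(e)$ is regular for a dense set of $e$.\fin
\end{lem}
\begin{proof}
There are countably many minors. By Baire's theorem, there is a dense set on which every minor that is not identically zero is nonzero. On this set, each finite or infinite submatrix has its largest rank over $E$. Since $\sigma$ is a bijection of $E$, this largest rank is unchanged by shifting both indices.
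\end{proof}

\begin{lem}\label{lem:ltv}
Let $H$ be regular with Hankel rank at most $n$.
\begin{enumerate}[(a)]
\item If $M\ge n+1$ and $Hs=0$ for all $s\in\I_M$, then $H=0$.
\item If $H_{i+M,j+M}=H_{i,j}$ for all $i,j$, then every $s\in\I_M$ is a sum $s^0+\dots+s^{M-1}$ with $s^k\in\I_M$ and
$(Hs^k)_i=0$ for $i\notin\{k-n,\dots,k\}+M\Z$.\fin
\end{enumerate}
\end{lem}
\begin{proof}
Step~I shows that $n$ block rows and $n$ block columns determine each $\Hk_k$. Steps~II and~III deduce (a) and (b). We write $s^{<k}$ for the sequence equal to $s$ before time $k$ and zero from time $k$ on.

\emph{Step I}: The column ranks in the definition of regularity start at zero, are nondecreasing in $L$ and do not exceed $n$. So those for $L$ and $L+1$ agree for some $L\le n$. This means that, for every $j$, the columns of block $j$ are combinations of those of blocks $j+1,\dots,j+L$ on the rows $i>j+L$. If $j<k-L$, these rows include all $i\ge k$. By downward induction on $j$, the block columns $k-n,\dots,k-1$ span the column space of $\Hk_k$.

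In the same way, for some $L\le n$ and every $i$, the rows of block $i$ are combinations of those of blocks $i-L,\dots,i-1$ on the columns $j<i-L$. By upward induction on $i$, the block rows $k,\dots,k+n-1$ span the row space of $\Hk_k$.

\emph{Step II}: Fix $j$ and $b\in\R^m$. Let $s$ equal $b$ on $j+M\Z$ and zero elsewhere. By causality, $Hs^{<j+1}$ agrees with $Hs=0$ before time $j+M$, and hence up to time $j+n$. The row statement of Step~I, applied to $\Hk_{j+1}$, gives $Hs^{<j+1}=0$ at all times. Likewise $Hs^{<j-M+1}=0$. Subtracting yields $H_{i,j}b=0$ for all $i$.

\emph{Step III}: The sequence $((Hs^{<k})_i)_{i\ge k}$ is a pointwise limit of combinations of columns of $\Hk_k$. The column space is finite-dimensional, so it contains this limit. By Step~I there is an input $q^k$, supported on $\{k-n,\dots,k-1\}$, such that $H(s^{<k}-q^k)$ vanishes from time $k$ on. By periodicity we may choose $q^{k+M}=\sigma^{-M}q^k$. Define the pulse
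\begin{align*}
p^k=(s^{<k+1}-q^{k+1})-(s^{<k}-q^k).
\end{align*}
It is supported on $\{k-n,\dots,k\}$. So is $Hp^k$, which vanishes before time $k-n$ by causality and after time $k$ by construction. The sum $\sum_{k\in\Z}p^k$ is locally finite and equals $s$. Put $s^k=\sum_{l\in\Z}p^{k+lM}\in\I_M$. The rows of $H$ are absolutely summable, so $Hs^k=\sum_lHp^{k+lM}$, which has the stated support.
\end{proof}

\subsection{One period detects a nonzero filter}

A filter may vanish to high order on the periodic inputs, in which case its derivative there carries no information. We therefore use its lowest-order term transverse to $\I_M$.

\begin{lem}\label{lem:detect}
Let $G$ be a polynomial filter of Hankel rank at most $n$, and let $M\ge n+1$. If $G$ vanishes on $\I_M$, then $G\equiv0$.\fin
\end{lem}
\begin{proof}
Suppose that $G\not\equiv0$. For $(v,s)\in\I_M\times\I$, write
\begin{align}\label{eq:transverse}
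G(v+ts)=t^l\bar G(v,s)+O(t^{l+1}),
\end{align}
where $l$ is the least power whose coefficient is not identically zero on $\I_M\times\I$. Then $l\ge1$, and $\bar G$ is homogeneous of degree $l$ in $s$. For $q\in\I_M$, expand both sides of $G(v+t(s+q))=G((v+tq)+ts)$ to obtain
\begin{align}\label{eq:inv}
\bar G(v,s+q)=\bar G(v,s).
\end{align}
Let $\bar H_{i,j}(v,s)=\partial\vect\bar G(\sigma^iv,\sigma^is)/\partial s_j$. Differentiating \eqref{eq:transverse} in $s$ shows that $H(v+ts)=t^{l-1}\bar H(v,s)+O(t^l)$ entrywise. By interpolation in $t$, $\bar H(v,s)$ is an impulse response and represents the derivative with respect to $s$. As the limit of $t^{1-l}H(v+ts)$, it has Hankel rank at most $n$. By \eqref{eq:inv}, it annihilates $\I_M$.

Lemmas~\ref{lem:generic} and~\ref{lem:ltv}(a) now give $\bar H=0$ on a dense set, and hence everywhere. So $\bar G(v,s)=\bar G(v,0)=0$, contrary to the choice of $l$.
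\end{proof}

\subsection{Excitation of all columns}

Lemma~\ref{lem:detect} treats one fixed combination of columns. It does not exclude an unexcited combination which changes with the input. The next result does.

\begin{prop}\label{prop:main}
Let $G$ be a polynomial filter with $S$ independent columns and Hankel rank at most $n$, and let $M\ge S+n$. Then, for all $v\in\I_M$ outside the zero set of a nonzero polynomial,
\begin{align}\label{eq:Ggram}
\sum_{i=k}^{k+S-1}G_i(v)^\top G_i(v)>0\qquad\text{for all }k.
\end{align}\fin
\end{prop}
\begin{proof}
Let $r_L$ be the largest rank over $\I_M$ of the matrix obtained by stacking $G_k,\dots,G_{k+L-1}$, and let $\Nul_{k,L}(v)$ be the null space of this matrix. By shift invariance, $r_L$ does not depend on $k$. If $r_S=S$, the product of the determinants of the sums in \eqref{eq:Ggram} over $0\le k<M$ is the required polynomial. We assume $r_S<S$ and reach a contradiction in three steps.

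\emph{Step I}: Since $r_0=0$, we have $r_L=r_{L+1}$ for some $L\le S-1$. Let $O\subset\I_M$ be the nonempty open set on which these two ranks are attained for all $k$. On $O$, both $\Nul_{k,L}$ and $\Nul_{k+1,L}$ contain $\Nul_{k,L+1}$ and have the same dimension as it. Thus $\Nul(v):=\Nul_{k,L}(v)$ is independent of $k$. It is nonzero and is annihilated by every $G_i(v)$. The orthogonal projector $\Pi(v)$ onto $\Nul(v)$ is smooth on $O$, because the rank is constant.

\emph{Step II}: Take $v\in O$ with $H(v)$ regular, and split any $s\in\I_M$ as in Lemma~\ref{lem:ltv}(b). Let a prime denote the derivative in the direction $s^k$. Since $L\le S-1\le M-n-1$, we have $G_i'=0$ for $i=k+1,\dots,k+L$. Differentiating $G_i\Pi=0$ gives $G_i\Pi'=0$ for these $i$. So the columns of $\Pi'$ lie in $\Nul_{k+1,L}=\Nul$, that is, $\Pi'=\Pi\Pi'$. By transposition, $\Pi'=\Pi'\Pi$. Differentiating $\Pi=\Pi^2$ now gives $\Pi'=2\Pi'$, so $\Pi'=0$. Summing over $k$, the derivative of $\Pi$ in the direction $s$ is zero.

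\emph{Step III}: By Lemma~\ref{lem:generic} and continuity, the derivative of $\Pi$ vanishes throughout $O$. Hence one fixed $a\ne0$ satisfies $G(v)a=0$ on a ball in $\I_M$, and therefore on all of $\I_M$. The filter $Ga$ has Hankel rank at most $n$, since the rows of its Hankel matrices are combinations of those for $G$. Lemma~\ref{lem:detect} gives $Ga\equiv0$, which contradicts the independence of the columns.
\end{proof}

\section{Shortest persistently exciting reference trajectory}

We can now solve Problem~\ref{prob}. Given a shape $v\in\I_M$ and a small amplitude $\eps$, define
\begin{align}\label{eq:ref}
x_r(k)=X(\eps\sigma^kv),\qquad u_r(k)=Kx_r(k)+\eps v_k.
\end{align}
This is a feasible period-$M$ sequence. It is the limit cycle reached by simulating the system under $u_k=Kx_k+\eps v_k$.

\subsection{Every period from $S+n$ on is sufficient}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:an} and~\ref{ass:stab} hold.
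\begin{enumerate}[(a)]
\item There is a $C$ such that, for all small $\eps$, every feasible sequence with $\sup_{k\ge0}|z_k|\le\eps$ satisfies
\begin{align*}
\limsup_{k\to\infty}|\varphi_k^\top a|\le C|D_\eps a|\qquad\text{for all }a\in\R^S.
\end{align*}
\item Let $M\ge S+n$. For every $v\in\I_M$ outside the zero set of a nonzero polynomial, there are $c,C>0$ such that, for all small $\eps$ and all $k$, the sequence \eqref{eq:ref} satisfies $|z_r(k)|\le C\eps$ and
\begin{align*}
cD_\eps^2\le\sum_{i=k}^{k+S-1}\varphi(z_r(i))\varphi(z_r(i))^\top\le CD_\eps^2.
\end{align*}
\end{enumerate}\fin
\end{thm}
\begin{proof}
For (a), put $v_k=u_k-Kx_k$ for $k\ge0$ and $v_k=0$ for $k<0$, so that $\|v\|_\infty\le C\eps$. By contraction, $x_k-X(\sigma^kv)\to0$, and hence $\varphi_k^\top-Y(\sigma^kv)\to0$. The claim follows from \eqref{eq:colbound}.

In (b), the upper bounds follow from the bound on $X$ and from \eqref{eq:colbound}. For the lower bound, columns of infinite order vanish along \eqref{eq:ref} and may be discarded from $Y$ and $D_\eps$. This only lowers $S$, so we may suppose $d_S<\infty$. By Lemma~\ref{lem:lead},
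\begin{align*}
D_\eps^{-1}\Big(\sum_{i=k}^{k+S-1}\varphi(z_r(i))\varphi(z_r(i))^\top\Big)D_\eps^{-1}
\to\sum_{i=k}^{k+S-1}G_i(v)^\top G_i(v).
\end{align*}
By Proposition~\ref{prop:main}, the limit is positive definite for each of the $M$ residues of $k$.
\end{proof}

\begin{cor}\label{cor:equiv}
Under Assumptions~\ref{ass:an} and~\ref{ass:stab}, the following are equivalent.
\begin{enumerate}[(i)]
\item Every neighborhood of the origin contains a feasible PE sequence.
\item $d_S<\infty$.
\item For every $M\ge S+n$, every neighborhood of the origin contains a feasible period-$M$ PE sequence.\fin
\end{enumerate}
\end{cor}
\begin{proof}
If $d_S=\infty$, Theorem~\ref{thm:main}(a) gives $\varphi_k^\top e_S\to0$ along all small feasible sequences, which excludes (i). Theorem~\ref{thm:main}(b) shows that (ii) implies (iii), and (iii) implies (i).
\end{proof}

Thus the best sustained excitation per sample at amplitude $\eps$ has eigenvalues of orders $\eps^{2d_1},\dots,\eps^{2d_S}$. A shape of period $S+n$, drawn from any probability density, attains all of these orders with probability one.

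\subsection{All shorter periods can fail}

\begin{thm}\label{thm:sharp}
For all $n,S\ge1$ there is a polynomial single-input system \eqref{eq:sys}, with $(A,B)$ controllable and $d_S<\infty$, which has no feasible period-$M$ PE sequence, of any amplitude, for any $M<S+n$.\fin
\end{thm}
\begin{proof}
Write $z=(y_0,\dots,y_n)$, with $x=(y_0,\dots,y_{n-1})$ and $u=y_n$. Take $f_0(z)=(y_1,\dots,y_n)$ and $\theta=0$. This delay line is controllable, and its feasible sequences are the windows $z_k=(y_k,\dots,y_{k+n})$ of arbitrary scalar sequences. Define the complete symmetric polynomials $h_l$, of degree $l$, by the expansion at infinity
\begin{align}\label{eq:h}
\prod_{i=0}^n(t-y_i)^{-1}=\sum_{l\ge0}h_l(z)\,t^{-n-1-l}.
\end{align}
With a fixed nonzero $b\in\R^n$, let
\begin{align*}
f_j(z)=\omega(z)h_{j-1}(z)\,b,\qquad\omega(z)=\prod_{i=0}^{n-1}(y_n-y_i),\qquad j=1,\dots,S.
\end{align*}
These functions are nonzero and homogeneous of distinct degrees. Since the window can be filled freely by the inputs, $d_j=n+j-1$.

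Consider a feasible period-$M$ sequence. If $M\le n$, then $y_{k+n}=y_{k+n-M}$, so $\omega(z_k)=0$ and $\varphi_k=0$ for all $k$. If $n<M<S+n$, set
\begin{align*}
\pi(t)=t^{S+n-1-M}\prod_{i=0}^{M-1}(t-y_i)=\sum_{i=0}^{S+n-1}\pi_it^i.
\end{align*}
Any $n+1$ consecutive indices are distinct modulo $M$. Hence $\pi(t)/\prod_{i=0}^n(t-y_{k+i})$ is a polynomial, and its coefficient of $t^{-1}$ is zero. By \eqref{eq:h}, this says that $\sum_{l=0}^{S-1}\pi_{n+l}h_l(z_k)=0$. So $a=(\pi_n,\dots,\pi_{n+S-1})$, whose last entry is one, satisfies $\varphi_k^\top a=0$ for all $k$.
\end{proof}

\begin{rem}
The polynomial $h_l$ is the $n$th divided difference of $t^{n+l}$. For $n<M<S+n$ the unexcited direction $a$ changes with the trajectory. This is the behavior that Step~II of Proposition~\ref{prop:main} rules out once $M\ge S+n$.\fin
\end{rem}

\section{Adaptive model predictive control at small amplitude}

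For fixed $\eps$ and $d_S<\infty$, Theorem~\ref{thm:main} supplies the PE reference required by the convergence theorem of \citet{BB}. Its smallest excitation level is only of order $\eps^{2d_S}$, which suggests that the noise must be of order $\eps^{d_S}$. We show that, for controllable $(A,B)$, noise of order $\eps$ is tolerated. The reason is that a weakly excited parameter also has little effect on the predictions.

\subsection{Controller and estimator}

Let $(A,B)$ be controllable and $d_S<\infty$. The linear part of $v\mapsto(X(v),KX(v)+v_0)$ then maps onto $\R^{n+m}$. Hence $\ord(a)$ is simply the order of vanishing of $\varphi(z)^\top a$ at $z=0$. Consequently,
\begin{align}\label{eq:psi}
\psi_\eps(\zeta):=D_\eps^{-1}\varphi(\eps\zeta)\to\psi(\zeta)
\end{align}
uniformly on bounded sets, where the $j$th row of $\psi$ is the lowest Taylor term of $f_j^\top$. The filter $G$ equals $\psi^\top$ evaluated along the linearized system. By Proposition~\ref{prop:main}, for $M\ge S+n$ almost every period-$M$ solution $\zeta_k^r=(\xi^r_k,\mu^r_k)$ of $\xi_{k+1}=A\xi_k+B\mu_k$ satisfies
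\begin{align}\label{eq:linref}
\sum_{k=0}^{M-1}\psi(\zeta^r_k)\psi(\zeta^r_k)^\top>0.
\end{align}
Fix such a solution. The reference $z_r$ will be any sequence close to $\eps\zeta^r$, and it need not be feasible.

The controller and the estimator are those of \citet{BB}. With $Q,R>0$, the MPC applies the first input of any global minimizer of
\begin{align*}
\sum_{i=0}^{N-1}|x_{i|k}-x_r(k+i)|_Q^2+|u_{i|k}-u_r(k+i)|_R^2.
\end{align*}
Predictions start from $x_{0|k}=x_k$ and use the parameter $\hat\theta_0$ for $k<M$ and $\hat\theta_k$ for $k\ge M$. A minimizer exists because the cost is continuous and coercive in the inputs.

Let $K_N$ be the gain of the same controller for the linear system $(A,B)$ and zero reference. We fix $N$ such that $A+BK_N$ is Schur. All large $N$ qualify, since $K_N$ tends to the infinite-horizon linear quadratic gain.

Recursive least squares with forgetting factor $\lambda\in(0,1)$ and weights $P,T>0$ computes the minimizer $\hat\theta_k$ of
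\begin{align}\label{eq:rls}
\vartheta\mapsto\lambda^k|\vartheta-\hat\theta_0|^2_{P^{-1}}+\sum_{i=0}^{k-1}\lambda^{k-1-i}|x_{i+1}-f_0(z_i)-\varphi_i^\top\vartheta|^2_{T^{-1}}.
\end{align}
We write $\tilde\theta_k=\theta-\hat\theta_k$.

\subsection{Convergence under noise proportional to the amplitude}

\begin{thm}\label{thm:mpc}
Let Assumption~\ref{ass:an} hold, let $(A,B)$ be controllable and $d_S<\infty$, and choose $\zeta^r$ and $N$ as above. There are $c,C>0$, independent of $\eps$, $\bar w$ and $P$, with the following property. If
\begin{align*}
0<\eps\le c,\quad \bar w\le c\eps,\quad \sup_k|z_r(k)-\eps\zeta_k^r|\le c\eps,\quad |x_0-\eps\xi_0^r|\le c\eps,\quad|D_\eps\tilde\theta_0|\le c\eps,
\end{align*}
then the closed loop satisfies
\begin{align*}
|z_k|\le C\eps,\qquad\sum_{i=k}^{k+M-1}\varphi_i\varphi_i^\top&\ge cD_\eps^2&&\text{for }k\ge0,\\
|D_\eps\tilde\theta_k|&\le C\lambda^k|D_\eps^{-1}P^{-1}\tilde\theta_0|+C\bar w&&\text{for }k\ge M.
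\end{align*}
In particular, $\limsup_k|e_j^\top\tilde\theta_k|\le C\bar w\,\eps^{-d_j}$ for each $j$.\fin
\end{thm}
\begin{proof}
We use the scaled variables $\zeta_k=(\xi_k,\mu_k)=z_k/\eps$, $\tilde\xi_k=\xi_k-\xi_k^r$ and $\eta_k=D_\eps\tilde\theta_k/\eps$. Step~I finds an exciting tube around the reference. Step~II keeps the loop in the tube while $\eta$ is small, and Step~III keeps $\eta$ small while the loop is in the tube.

\emph{Step I}: By \eqref{eq:psi} and \eqref{eq:linref}, there are $\delta,\alpha,\beta>0$ such that the following holds for all small $\eps$. If $|\zeta_i-\zeta_i^r|\le\delta$, then $|\psi_\eps(\zeta_i)|\le\beta$. If this is so at $M$ consecutive times, then $\sum_i\psi_\eps(\zeta_i)\psi_\eps(\zeta_i)^\top\ge\alpha I$ over those times.

\emph{Step II}: An estimate with scaled error $\eta$ gives the prediction model
\begin{align*}
\xi^+=\eps^{-1}f(\eps\zeta)-\psi_\eps(\zeta)^\top\eta.
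\end{align*}
Let $\eps$, $\eta$ and $\sup_k|z_r(k)/\eps-\zeta_k^r|$ tend to zero. The model tends to $A\xi+B\mu$ uniformly on bounded sets. So the cost divided by $\eps^2$ tends to the linear quadratic cost of tracking $\zeta^r$, uniformly in $k$ and on bounded sets of initial states and input sequences.

For bounded $\tilde\xi_k$, the minimizers stay bounded, as comparison with the input $\mu^r$ and $R>0$ show. The limiting cost is strongly convex in the inputs. Hence all minimizers converge uniformly to its minimizer, whose first input is $\mu_k^r+K_N\tilde\xi_k$. If also $\bar w/\eps\to0$, the plant therefore satisfies
\begin{align*}
\tilde\xi_{k+1}=(A+BK_N)\tilde\xi_k+o(1),
\end{align*}
uniformly in $k$ and for bounded $\tilde\xi_k$.

Choose a norm in which $A+BK_N$ is a contraction, and a ball $\mathcal B$ about zero in this norm on which $|\tilde\xi|+|K_N\tilde\xi|\le\delta/2$. There is then a $c_1>0$ such that
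\begin{align}\label{eq:tube}
\tilde\xi_k\in\mathcal B\quad\Longrightarrow\quad|\zeta_k-\zeta_k^r|\le\delta\ \text{ and }\ \tilde\xi_{k+1}\in\mathcal B,
\end{align}
whenever $\eps$, $\bar w/\eps$, the scaled reference error and the scaled error of the estimate used at time $k$ are at most $c_1$.

\emph{Step III}: Put $\Omega=D_\eps^{-1}P^{-1}D_\eps^{-1}$ and
\begin{align*}
\Gamma_k=\sum_{i=0}^{k-1}\lambda^{k-1-i}\psi_\eps(\zeta_i)T^{-1}\psi_\eps(\zeta_i)^\top,\qquad
b_k=\sum_{i=0}^{k-1}\lambda^{k-1-i}\psi_\eps(\zeta_i)T^{-1}\frac{w_i}{\eps}.
\end{align*}
The normal equations of \eqref{eq:rls} give
\begin{align}\label{eq:normal}
\eta_k=(\lambda^k\Omega+\Gamma_k)^{-1}(\lambda^k\Omega\eta_0-b_k)
=\eta_0-(\lambda^k\Omega+\Gamma_k)^{-1}(\Gamma_k\eta_0+b_k).
\end{align}
Suppose that $k\ge M$ and $|\zeta_i-\zeta_i^r|\le\delta$ for all $i<k$. By Step~I, $\gamma I\le\Gamma_k\le\gamma'I$ and $|b_k|\le\gamma'\bar w/\eps$, with fixed $\gamma,\gamma'>0$. Since $\Omega>0$, the inverse in \eqref{eq:normal} has norm at most $1/\gamma$. The second expression in \eqref{eq:normal} thus yields $|\eta_k|\le C_1(|\eta_0|+\bar w/\eps)$, where $C_1\ge1$ does not depend on $\Omega$.

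Choose $c$ so small that Step~I applies, $2C_1c\le c_1$, $c\le\alpha$ and $\tilde\xi_0\in\mathcal B$. By induction on $k$, the estimate in use has scaled error at most $c_1$, and \eqref{eq:tube} applies at every time. This bounds $z_k$, and Step~I gives the excitation bound. The first expression in \eqref{eq:normal}, multiplied by $\eps$, gives the bound on $D_\eps\tilde\theta_k$.
\end{proof}

The condition $\bar w=O(\eps)$ is necessary, since a single disturbance can force $|x_k|\ge\bar w$. The orders of the parameter errors cannot be improved either, whichever controller and estimator are used.

\begin{prop}\label{prop:lower}
Let Assumption~\ref{ass:an} hold, with $(A,B)$ controllable and $d_S<\infty$. There is a $c>0$ such that, for every $j$ and $|t|\le c\bar w\eps^{-d_j}$, each feasible sequence with $\sup_k|z_k|\le\eps\le c$ also solves \eqref{eq:sys} with parameter $\theta+te_j$ and a disturbance bounded by $\bar w$.\fin
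\end{prop}
\begin{proof}
Take $w_k=-tf_j(z_k)$ and use $|f_j(z_k)|\le C\eps^{d_j}$.
\end{proof}

\section{Examples}

\subsection{A system which is not output reachable}
The second example of \citet{BB} is
\begin{align*}
x_{k+1}=\theta_1x_k+\theta_2x_ku_k+u_k+w_k,\qquad\theta=(1,\,0.1),
\end{align*}
regulated to the origin. Here $A=B=1$, and both their eigenvalue condition and their output reachability condition fail. The orders are $(d_1,d_2)=(1,2)$, and $\psi=(\xi,\xi\mu)^\top$. By Corollary~\ref{cor:equiv}, every period $M\ge3$ works. For instance, $\xi^r=(1,-1,0)$ and $\mu^r=(-2,1,1)$ give
\begin{align*}
\sum_{k=0}^2\psi(\zeta_k^r)\psi(\zeta_k^r)^\top=\begin{bmatrix}2&-1\\-1&5\end{bmatrix}>0.
\end{align*}
Theorem~\ref{thm:mpc} admits initial errors up to $c$ in $\theta_1$ and $c/\eps$ in $\theta_2$. The asymptotic errors are at most of orders $\bar w/\eps$ and $\bar w/\eps^2$, which is optimal by Proposition~\ref{prop:lower}. That \citet{BB} succeed with period two is consistent with $S+n$ being a worst-case bound.

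\subsection{A shorter period may excite poorly}
Let $x_{k+1}=u_k+\theta_1+\theta_2(x_k+u_k+x_k^q)$, with $\theta=0$ and an integer $q\ge2$. The orders are $(0,1)$, so period three attains a smallest eigenvalue of order $\eps^2$. A period-two sequence with values $y_0,y_1\in[-\eps,\eps]$ is PE if $y_0^q\ne y_1^q$. However, $a=(-y_0-y_1,\,1)$ gives $\varphi_k^\top a=x_k^q$, so the smallest eigenvalue over one period is at most $2\eps^{2q}$. One step below $S+n$, the loss in the exponent can therefore be arbitrarily large.

\subsection{Necessity of the standing assumptions}
Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. The system
\begin{align*}
x_{k+1}=\tfrac12x_k+u_k^2+\theta\chi(u_k^4-x_k),\qquad\theta=0,
\end{align*}
is infinitely differentiable and stabilizable, with $n=S=1$. One input pulse of height $\eps$ per period gives a feasible sequence of amplitude $O(\eps)$. For a long enough period, the state at the pulse is below $\eps^4$, so the sequence is PE. On the other hand, every feasible period-$M$ sequence satisfies
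\begin{align*}
x_k=\sum_{i\ge1}2^{1-i}u_{k-i}^2\ge2^{1-M}u_k^2.
\end{align*}
Excitation with $|u_k|\le\eps$ thus requires $M>1+2\log_2(1/\eps)$. Without analyticity, no period serves all amplitudes.

Finally, let $x_{k+1}=Ax_k+\theta x_k$ in the plane, with $\theta=0$ and $A$ a rotation through an irrational multiple of $\pi$. Every feasible sequence with $x_0\ne0$ is PE and none is periodic. So Assumption~\ref{ass:stab} cannot be omitted either.

\section{Conclusion}

For an analytic system with a stabilizable linearization, the search for a small PE reference can stop at period $S+n$. If excitation is possible at all small amplitudes, a random shape of this period achieves it, at the best order in every parameter direction. No smaller bound holds for all systems. For controllable linearizations and suitably small initial errors, adaptive MPC preserves these orders under noise proportional to the amplitude. Our results do not control the constant factors. It remains to determine how much a longer period can improve them, and which shapes are best for a given period.

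\end{document}
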